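# Row-wise Optimal Stochastic Parallel Block Coordinate Descent for Separable Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study saddle point problems in which $J$ convex blocks are coupled through $m$ linear rows, and ask what can be achieved in $T$ rounds when $K$ blocks are solved per round. Let $c_{p,i}$ be the $\ell_p$ norm of the $J$ contributions that the blocks of a solution make to row $i$. We give a stochastic parallel block coordinate method that meets, in all rows at once, any prescribed tolerances of size at least
$$\frac JT\Big(c_{\infty,i}+\frac{c_{2,i}}K\Big),$$
up to a logarithmic factor. Its expected objective value is optimal up to an error whose cost is only logarithmic. It needs no smoothness, strong convexity or sign condition, and no estimate of a matrix norm or of the size of the multipliers. We prove a matching lower bound for all randomized methods that access the blocks by convex minimization. Thus the worst-case parallel speedup is linear up to $K=c_2/c_\infty$ and stops there. As an application, $\ell_\infty$ regression over the unit cube is solved in time $\tilde O(\mathrm{nnz}(A)(1+\max_i\|A_{i:}\|_2/\epsilon))$.

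## 1 Introduction

Many large convex models consist of blocks that interact only through shared linear rows. Zhu and Storkey [1] treated them as **separable convex-concave saddle point (Sep-CCSP)** problems,
$$\min_x\max_{y\in\mathbb R^m}\ L(x,y)=\sum_{j=1}^J f_j(x_j)+\Big\langle y,\sum_{j=1}^JA_jx_j\Big\rangle-g^*(y).\tag{1}$$
We write $f=\sum_jf_j$ and $Ax=\sum_jA_jx_j$, so the primal objective is $P(x)=f(x)+g(Ax)$.

**Example 1.** If $g$ is the indicator of a point or a box, (1) is separable minimization under linear equations or inequalities. This includes block-angular programs and multicommodity flow. Each row is a separate requirement with its own units and tolerance.

**Example 2.** If $g$ is an average of losses, (1) is regularized risk minimization. Each row is a data point and each block is a group of features.

The aim of [1] was a method that updates $K$ random blocks in parallel, works without strong convexity, and takes its stepsizes from the coupling between blocks and rows instead of from a tuned penalty. Coupling was measured there by $\ell_1$ sums of entries of $A$, and the comparison with other choices was left open. We determine which measure of coupling governs the problem, and how much can be gained from $K$.

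Define the **coupling strengths** of a point $x$ in row $i$ by
$$c_{p,i}(x)=\big\|\big((A_1x_1)_i,\dots,(A_Jx_J)_i\big)\big\|_p .$$
They do not change under a linear change of variables inside a block, and they do not depend on the size of the domains. Up to logarithmic factors, we show that the best error attainable in row $i$ after $T$ rounds is
$$\frac JT\Big(c_{\infty,i}(x^\star)+\frac{c_{2,i}(x^\star)}K\Big).\tag{2}$$
Theorem 1 attains (2) in all rows simultaneously. Theorem 2 shows that neither term can be improved in the worst case.

Stochastic primal-dual coordinate methods [4, 5, 6] have Euclidean guarantees. Even with ideal block metrics and $K=1$, these bound the Euclidean norm of the residual by a quantity of order $(J/T)\|c_2\|_2$. For a single row this can exceed (2) by a factor $\sqrt m$.

Sherman's area convexity [8, 9] controls the worst row for box-constrained problems, in terms of the $\ell_1$ norms of the rows. The randomized methods of [10, 11] improve on it in some regimes, with bounds that involve the dimensions or $\|x^\star\|_2$. The closest upper bound to ours is due to Chen, Graur and Sidford [12]. For nonnegative contributions and $K=1$, they obtain error $m^{o(1)}(J/T)\max_ic_{1,i}$. We allow arbitrary signs and a general $g$, replace $c_1$ by $c_2$, which can be $\sqrt J$ times smaller, and obtain the optimal dependence on $K$.

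Explicit packing and covering linear programs admit width-independent $1/\epsilon$ rates, sequentially [13] and, very recently, in parallel [14]. Theorem 2 shows that such parallel results cannot extend to general blocks accessed by minimization. Grigoriadis and Khachiyan [15] proved round lower bounds at fixed accuracy for price-directive methods. Ours covers arbitrary convex queries, randomization and all accuracies.

Throughout, $\tilde O$ hides polylogarithmic factors. Products, powers and functions of vectors act entrywise, and $\|v\|_w^2=\sum_iw_iv_i^2$.

## 2 Primal-dual Framework for Sep-CCSP

The method of Chambolle and Pock [2] alternates proximal steps in $x$ and $y$, with an extrapolation between them. It is stable when the primal and dual metrics together dominate the coupling, and these metrics may be diagonal [3]. The SP-BCD method of [1] updates a random set of blocks and lets the dual metric depend on that set. Its analysis telescopes distances in a norm that changes at every round. We do not use that analysis, and paying for such changes is the main issue below.

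To control each row separately, we make $y_i$ an exponential function of the residual accumulated in row $i$. The dual stepsize in that row then grows with $|y_i|$, so the primal metric must give the row a weight of at least that order. Every increase of a weight raises the potential used in the analysis. Sherman [8] absorbs this effect in a joint regularizer.

We instead let each weight follow the *record value* of its dual variable. When the accumulated residual passes its record, we discard half of the overshoot. The resulting drop in the dual potential pays for the larger weight. The total discarded in a row equals the final record, which is only logarithmic.

## 3 Our Method: Record-weighted BCD for Sep-CCSP

We assume that the $f_j$ and $g$ are closed convex functions with compact domains, and that $f(x)+g(z)$ varies by at most $\Delta>0$ over these domains. A crude bound suffices, because $\Delta$ affects the cost only logarithmically.

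The inputs are $\Delta$, row tolerances $\epsilon_i>0$, integers $K\le J$ and $T$, and $\delta\in(0,1)$. Put
$$\theta=\frac KJ,\quad N=\frac{20mJT}\delta,\quad\Lambda=8\ln N,\quad\chi=\max\Big\{1,\frac{K^2}J\Big\},\quad\eta=\frac1{10\sqrt\Lambda},\quad\gamma=20\chi\eta^2,$$
$$a_t=\eta\theta\min\{1,(1+\theta/2)^t/N\}.\tag{3}$$

We first change units. Divide row $i$ by $\rho_i=\epsilon_i\theta T/(60\Lambda^{3/2})$ and rescale the argument of $g$ accordingly. Multiply the objective by a constant so that $\Delta=N^3$. In these units, let
$$X_j=\{x_j\in\operatorname{dom}f_j:\|A_jx_j\|_\infty\le1/K\},\qquad Z=\{z\in\operatorname{dom}g:\|z\|_\infty\le1/\theta\}.$$
The method aborts if one of these sets is empty. Ties between minimizers are broken by least norm.

The method stores points $x_j^t\in X_j$, their contributions $v_j^t=A_jx_j^t$, and the **load** $q^t=\sum_j(v_j^t)^2\in\mathbb R^m$. It also stores an accumulated residual $s^t$ and a **record** $\ell^t\ge|s^t|$. These define the dual variable, the metric, and a price for load:
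$$y^t=\sinh s^t,\qquad w^t=\cosh\ell^t,\qquad\lambda^t=\exp q^t.$$

Each block has a function $G_j$ that collects all terms issued since the block was last selected. Round $t$ begins by setting, for every $j$,
$$G_j(x_j)\leftarrow G_j(x_j)+a_tf_j(x_j)+a_t\langle y^t,A_jx_j\rangle+\theta\langle\lambda^t,(A_jx_j)^2\rangle.\tag{4}$$
We draw a uniformly random set $S_t$ of $K$ blocks. For $j\in S_t$, in parallel, we compute
$$\tilde x_j=\arg\min_{x_j\in X_j}\ G_j(x_j)+\frac\gamma2\|A_jx_j-v_j^t\|_{w^t}^2,\tag{5}$$
$$x_j^{t+1}=\tfrac12(x_j^t+\tilde x_j),\qquad G_j\leftarrow0.\tag{6}$$
The other blocks do not move. We then extrapolate and take a proximal step on $g$:
$$\hat x^t=x^t+\frac2\theta(x^{t+1}-x^t),\qquad z^t=\arg\min_{z\in Z}\ g(z)-\langle y^t,z\rangle+a_t\|A\hat x^t-z\|_{w^t}^2.\tag{7}$$
With $e^t=a_t(A\hat x^t-z^t)$, every block receives the correction
$$G_j(x_j)\leftarrow G_j(x_j)+2a_t\langle w^te^t,A_jx_j\rangle.\tag{8}$$
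Finally we update the record and the residual, row by row:
$$\ell^{t+1}=\max\Big\{\ell^t,\frac{\ell^t+|s^t+e^t|}2\Big\},\qquad s^{t+1}=\operatorname{clip}_{[-\ell^{t+1},\,\ell^{t+1}]}(s^t+e^t).\tag{9}$$
The output is
$$(\bar x,\bar z)=\frac1\Sigma\Big[\frac{2a_0}\theta(x^0,z^0)+\sum_{t<T}a_t(\hat x^t,z^t)\Big],\qquad\Sigma=\frac{2a_0}\theta+\sum_{t<T}a_t.\tag{10}$$

> **Algorithm 1: Record-weighted BCD**
>
> 1. Process the blocks once, in $\lceil J/K\rceil$ batches of size at most $K$. Choose $x_j^0\in X_j$ to minimize $\langle\exp(q/2),(A_jx_j)^2\rangle$, where $q$ is the load of the earlier batches.
> 2. Set $s^0=\ell^0=0$ and all $G_j=0$.
> 3. For $t=0,\dots,T-1$, perform (4)–(9). If an entry of $q^{t+1}$ or $\ell^{t+1}$ exceeds $\Lambda$, abort and return $(\bar x,\bar z)=(x^0,z^0)$.
> 4. Return (10).

We note three features of the algorithm.

*1.* Unselected blocks need not be touched. The coefficients of $G_j$ are differences between global running sums and their values when block $j$ was last reset.

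*2.* A block step minimizes a multiple of $f_j$ plus a diagonal quadratic in $A_jx_j$, with box bounds on $A_jx_j$. For a scalar block this is an ordinary proximal step followed by clipping.

*3.* Several ingredients have precedents. Nondecreasing metrics are used in AdaGrad [16]. Exponential load prices come from online routing [17], and loads are also restricted in [12]. The correction (8) parallels the one in PURE-CD [5], and the growing steps (3) follow [6]. The half step (6) plays the role of negative momentum in mini-batch Katyusha [7].

### Convergence Analysis

**Theorem 1.** *Let $1\le K\le J$ and $T\ge\Lambda J/K$. Every run of Algorithm 1 that does not abort returns $\bar x\in\operatorname{dom}f$ and $\bar z\in\operatorname{dom}g$ with*
$$|(A\bar x-\bar z)_i|\le\epsilon_i\qquad\text{for all }i.$$
*Let $x^\star$ be any point with $P(x^\star)<\infty$ and*
$$60\Lambda^{3/2}\,\frac JT\Big(c_{\infty,i}(x^\star)+\frac{c_{2,i}(x^\star)}K\Big)\le\epsilon_i\qquad\text{for all }i.\tag{11}$$
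*Then the algorithm aborts with probability at most $\delta$, and*
$$\mathbb E[f(\bar x)+g(\bar z)]\le P(x^\star)+\delta\Delta.$$

*Remark.* The algorithm is not told the coupling strengths of $x^\star$. They only determine which budgets $T$ suffice. If $(x^\star,y^\star)$ is a saddle point, Fenchel's inequality also bounds the Lagrangian gap of a completed run:
$$0\le L(\bar x,y^\star)-L(x^\star,y^\star)\le f(\bar x)+g(\bar z)-P(x^\star)+\sum_i\epsilon_i|y_i^\star|.$$

For the lower bound it is enough to consider the feasibility problem
$$x_j\in\Omega_j,\qquad\sum_jx_j=0,\tag{12}$$
where the $\Omega_j\subseteq[-1,1]^m$ are unknown compact convex sets. A *block query* specifies $j$ and an arbitrary convex function on $\mathbb R^m$. It receives the least-norm minimizer of that function over $\Omega_j$. The queries in a round may depend on all earlier rounds, and computation between rounds is unrestricted.

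**Theorem 2.** *Let $2\le d\le J$, $1\le K\le J$ and $T\ge J/K$. For every randomized method that makes $T$ rounds of $K$ block queries, there is an instance of (12) with $m\le\mathrm{poly}(J,T)$ such that:*

1. *It has a solution with entries in $\{0,\pm1\}$ and at most $d$ nonzero contributions per row. In particular, $c_{\infty,i}\le1$ and $c_{2,i}\le\sqrt d$.*
2. *With probability at least $3/4$, the output has $\bar x_j\notin\Omega_j$ for some $j$, or*
$$\Big\|\sum_j\bar x_j\Big\|_\infty\ge\frac J{100\,T}\Big(1+\frac{\sqrt d}K\Big).$$

With $\epsilon_i=60\Lambda^{3/2}(J/T)(1+\sqrt d/K)$, the box bounds in Algorithm 1 are inactive on these instances, so its block steps are block queries. The two theorems therefore match up to a factor $O(\Lambda^{3/2})$. Both proofs are in the Appendix.

## 4 Applications

### 4.1 Box-simplex Games and $\ell_\infty$ Regression

Consider minimizing $\max_i(Ax-b)_i$ over a bounded box in $\mathbb R^n$, where $A$ has no zero row or column. Stacking $(A,b)$ and $(-A,-b)$ gives $\ell_\infty$ regression.

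**Corollary 3.** *Suppose we are given $\rho$ such that some minimizer satisfies $\sum_jA_{ij}^2(x_j^\star)^2\le\rho^2$ for all $i$. Then an $\epsilon$-optimal point can be found with high probability in an expected*
$$\tilde O\big(\mathrm{nnz}(A)(1+\rho/\epsilon)\big)$$
*real operations, including exponentials.*

On $[-1,1]^n$ one can always take $\rho=\max_i\|A_{i:}\|_2$. The work bounds of [8, 9] have $\max_i\|A_{i:}\|_1$ in its place, which can be $\sqrt n$ times larger.

*Proof.* The optimal value lies within $\sqrt n\rho$ of $\max_i(-b_i)$. We bisect on a level $\vartheta$ in this range and check each returned point directly.

If row $i$ has $n_i$ nonzeros, introduce $n_i$ scalar variables in $[-\rho/\sqrt{n_i},(b_i+\vartheta)/n_i]$ and require their sum to equal $(Ax)_i$. This doubles the number of nonzeros. When $\vartheta$ is at least the optimal value, splitting $(Ax^\star)_i$ equally gives a solution with $c_{2,i}\le\sqrt2\rho$, by Cauchy–Schwarz. We apply Algorithm 1 with $K=1$, $g$ the indicator of $\{0\}$, and $T=\tilde O(J(1+\rho/\epsilon))$.

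For a sparse implementation, use the constant step $\eta\theta$ in (4)–(9), but keep the weights (3) in (10). Lemma 5 below covers these steps, so the bound on the abort probability is unchanged. In a completed run, every sum of consecutive $e_i^t$ is at most $4\Lambda$ in absolute value, by (16). The weights (3) are nondecreasing, so summation by parts shows that the residual bound at most doubles.

While no selected column meets row $i$, both $e_i^t$ and $\lambda_i^t$ are constant. The sequences $s_i^t$ and $\ell_i^t$ are then arithmetic progressions before and after the round in which the record is reached. Hence the required running sums are geometric series, and a row can be updated in $O(1)$ operations when it is next needed. The average (10) is maintained in the same way. A round costs $O(\mathrm{nnz}(A)/J)$ in expectation. ∎

### 4.2 Resource Sharing and Routing

Suppose $J$ unit demands can be routed fractionally through a directed graph with $m$ edges and congestion at most $C$, where $1\le C\le J$. Each block is a flow with entries in $[0,1]$, and $g$ is the indicator of $[0,C]^m$. Then $c_{\infty,i}\le1$ and $c_{2,i}\le\sqrt C$.

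Take $K=\lceil\sqrt C\rceil$. Theorem 1 gives congestion $C+\epsilon$ using $\tilde O(J+J\sqrt C/\epsilon)$ single-commodity quadratic flow problems, in $\tilde O(J/\sqrt C+J/\epsilon)$ rounds.

Randomized rounding [18] adds $O(\sqrt{C\log m}+\log m)$ to the congestion, so $\epsilon=\sqrt C$ suffices for integral routing. Its guarantee is therefore reached with $\tilde O(J)$ flow problems in total. The bound of [12] at this accuracy is $m^{o(1)}J\sqrt C$.

For general nonnegative blocks, the first construction in Appendix B, without its last block, shows that $T$ rounds cannot guarantee an approximation ratio better than $\Omega(J/T)$.

### 4.3 Group Lasso with Hinge Loss

Let $g$ be the average hinge loss and $f_j$ the penalty on feature group $j$. Restrict each block to $f_j\le P(0)$, and restrict $g$ to a box containing the resulting range of $Ax$. With all $\epsilon_i=\epsilon$, a completed run has $P(\bar x)\le f(\bar x)+g(\bar z)+\epsilon$. For $K=1$, expected error $\epsilon+O(\delta\Delta)$ is thus reached after
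$$\tilde O\Big(1+\frac1\epsilon\max_i\Big(\sum_j\langle a_{ij},x_j^\star\rangle^2\Big)^{1/2}\Big)$$
passes over the blocks, where $a_{ij}$ holds the features of example $i$ in group $j$. Groups that vanish at the solution contribute nothing to this sum, however large their features are.

## 5 Conclusion and Future Work

The row-wise complexity of parallel block methods for Sep-CCSP is given by (2), up to logarithmic factors. The $\ell_2$ coupling of a solution determines the number of block solves, and its $\ell_\infty$ coupling limits how few rounds suffice. Our analysis assumes exact block solves and bounds the objective in expectation. The exact logarithmic factor and the practical performance of the method remain open.

## Appendix A: Proof of Theorem 1

We work in the normalized units. Write $v_j^\star=A_jx_j^\star$, $r^\star=Ax^\star$ and $q^\star=\sum_j(v_j^\star)^2$. Condition (11) gives
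$$x_j^\star\in X_j,\qquad r^\star\in Z,\qquad q^\star\le1.$$
By the definition of $X_j$, any $K$ blocks contribute at most $1$ to the load of a row.

**Lemma 4.** $\sum_i\exp(q_i^0/2)\le3m$. *In particular, $q^0\le\Lambda$ and $\sum_i\lambda_i^0\le9m^2$.*

*Proof.* For $\alpha\in[0,1]$ we have $\exp(\alpha/2)\le1+2\alpha/3$. Let $\pi_j\le\exp(q^0/2)$ be the weight vector used to initialize block $j$. By the choice of $x_j^0$,
$$\sum_i\exp(q_i^0/2)-m\le\frac23\sum_j\langle\pi_j,(v_j^0)^2\rangle\le\frac23\sum_j\langle\pi_j,(v_j^\star)^2\rangle\le\frac23\sum_i\exp(q_i^0/2).\qquad∎$$

For any state of the algorithm define
$$M_j=\max_{x_j\in X_j}\Big\{G_j(x_j^\star)-G_j(x_j)-\frac\gamma2\|A_jx_j-v_j\|_w^2\Big\},\qquad D_j=\frac\gamma2\|v_j-v_j^\star\|_w^2,$$
$$W=\sum_j(M_j+2D_j)+\sum_i\Big(\cosh s_i+\frac{w_i}2+\lambda_i\Big).$$
Taking $x_j=x_j^\star$ shows that $M_j\ge-D_j$. Hence
$$W\ge\sum_i(w_i/2+\lambda_i)\ge0.\tag{13}$$
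Let $u$ be the image under $A_j$ of a maximizer in $M_j$. Since $G_j$ is convex, every $x_j\in X_j$ satisfies
$$G_j(x_j^\star)-G_j(x_j)-\frac\gamma2\|A_jx_j-v_j\|_w^2\le M_j-\frac\gamma2\|A_jx_j-u\|_w^2.\tag{14}$$
We also need the bound
$$\gamma\sum_j(v_j-v_j^\star)_i^2\le\frac12\qquad\text{whenever }q_i\le\Lambda+1.\tag{15}$$
To check it, note that $\gamma=\chi/(5\Lambda)$ and $\Lambda\ge23$. If $\chi=1$, the left side is at most $2(\Lambda+2)/(5\Lambda)$. If $\chi>1$, it is at most $4\gamma J/K^2=4/(5\Lambda)$.

Let $W^t$ be the potential at the start of round $t$, and let $\mathbb E_t$ denote expectation conditional on the earlier rounds. Put
$$\phi_t=f(x^t)+\frac2\theta\big(f(x^{t+1})-f(x^t)\big)+g(z^t)-P(x^\star).$$

**Lemma 5.** *For any deterministic steps $0<a_t\le\eta\theta$, every executed round satisfies*
$$\mathbb E_t[W^{t+1}+a_t\phi_t]\le W^t+3m.$$

*Proof.* We drop the index $t$. Define $\tilde x_j$ by (5) for *all* $j$. These points do not depend on $S$. Put
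$$u_j=A_j\tilde x_j,\quad r=\sum_ju_j,\quad\sigma=\sum_{j\in S}(u_j-v_j),\quad\hat r=A\hat x=\sum_jv_j+\frac\sigma\theta,\quad V=\sum_j\|u_j-v_j\|_w^2.$$
Then $\mathbb E_t\hat r=r$. The variance formula for sampling without replacement and Cauchy–Schwarz give, respectively,
$$\mathbb E_t\|\hat r-r\|_w^2\le V/\theta,\qquad\mathbb E_t\|\sigma\|_w^2\le K\theta V\le\chi V.$$
We follow the changes in $W$, keeping $w$ fixed until step (f).

*(a) Update (4).* After this update, $\tilde x_j$ is a maximizer in $M_j$. Evaluating the old maximand at $\tilde x_j$ shows that $\sum_jM_j$ changes by at most
$$-a\big(f(\tilde x)-f(x^\star)\big)-a\langle y,r-r^\star\rangle-\theta\Big\langle\lambda,\sum_ju_j^2-q^\star\Big\rangle.$$

*(b) Update (6).* For $j\in S$, inequality (14) at $x_j^\star$ gives $\frac\gamma2\|u_j-v_j^\star\|_w^2\le M_j+D_j$. The new value of $M_j$ is $0$. The new value of $2D_j$ is
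$$\frac\gamma2\|u_j-v_j^\star\|_w^2+\frac\gamma2\|v_j-v_j^\star\|_w^2-\frac\gamma4\|u_j-v_j\|_w^2\le M_j+2D_j-\frac\gamma4\|u_j-v_j\|_w^2.$$
So $\sum_j(M_j+2D_j)$ decreases by at least $\gamma\theta V/4$ in expectation.

*(c) The loads.* In row $i$, let $\alpha=\sum_{j\in S}(u_j)_i^2$ and $\alpha'=\sum_{j\in S}(v_j)_i^2$. Both lie in $[0,1]$. The load changes by at most $(\alpha-\alpha')/2$, and
$$\exp\big((\alpha-\alpha')/2\big)\le(1+\alpha)(1-\alpha'/3)\le1+\alpha-\alpha'/3.$$
Thus $\sum_i\lambda_i$ changes in expectation by at most $\theta\langle\lambda,\sum_ju_j^2-q/3\rangle$. Adding the last term of (a) leaves at most
$$\theta\sum_i\exp(q_i)(1-q_i/3)\le3m.$$

*(d) Correction (8).* Let $p=2awe$. Before the correction, a maximizer in $M_j$ has image $u_j'=u_j$ if $j\notin S$, and $u_j'=(u_j+v_j)/2$ if $j\in S$. By (14), $M_j$ changes by at most
$$\max_{\xi\in\mathbb R^m}\Big\{\langle p,v_j^\star-\xi\rangle-\frac\gamma2\|\xi-u_j'\|_w^2\Big\}=\langle p,v_j^\star-u_j'\rangle+\frac{2a^2}\gamma\|e\|_w^2.$$
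Since $Ja^2\le\chi\eta^2=\gamma/20$, the total change is at most
$$\langle p,r^\star-r+\sigma/2\rangle+\tfrac1{10}\|e\|_w^2.$$

*(e) Moving $s$ to $s+e$.* We have $|\hat r_i|\le3/\theta$ and $|z_i|\le1/\theta$, so $|e_i|\le4\eta\le\ln2$. Therefore $\cosh$ is at most $2w_i$ between $s_i$ and $s_i+e_i$. By Taylor's theorem, $\sum_i\cosh s_i$ changes by at most $\langle y,e\rangle+\|e\|_w^2$.

Optimality in (7) gives
$$a\big(g(z)-g(r^\star)\big)\le a\langle y+2we,z-r^\star\rangle=\langle y+2we,\ a(\hat r-r^\star)-e\rangle.$$
Hence the change in $\sum_i\cosh s_i$, plus $a(g(z)-g(r^\star))$, is at most
$$a\langle y,\hat r-r^\star\rangle+\langle p,\hat r-r^\star\rangle-\|e\|_w^2.$$

*(f) The record rule (9).* Only rows with $|s_i+e_i|>\ell_i$ are affected. In such a row the new record $\ell_i^+$ is the midpoint of $\ell_i$ and $|s_i+e_i|$. By convexity, clipping lowers the term $\cosh s_i$ by
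$$\cosh(s_i+e_i)-\cosh\ell_i^+\ge\cosh\ell_i^+-\cosh\ell_i=w_i^+-w_i.$$
Raising $w_i$ cannot increase any $M_j$. The new load is at most $\Lambda+1$, so by (15) the sum $\sum_j2D_j$ increases by at most $(w_i^+-w_i)/2$. The term $w_i/2$ increases by the same amount. This step therefore does not increase $W$.

We now add (a)–(f). The terms containing $y$ sum to $a\langle y,\hat r-r\rangle$, which has mean zero. The terms containing $p$ or $e$ sum to
$$\langle p,\hat r-r+\sigma/2\rangle-\tfrac9{10}\|e\|_w^2\le2a^2\|\hat r-r+\sigma/2\|_w^2\le4a^2\|\hat r-r\|_w^2+a^2\|\sigma\|_w^2.$$
Their expectation is at most $a^2(4/\theta+\chi)V\le5\chi\eta^2\theta V=\gamma\theta V/4$, which is cancelled by (b). Thus
$$\mathbb E_t\big[W^{t+1}+a\big(f(\tilde x)+g(z)-P(x^\star)\big)\big]\le W^t+3m.$$
Finally, convexity gives $\mathbb E_tf(x^{t+1})-f(x^t)\le\frac\theta2(f(\tilde x)-f(x^t))$, which proves the lemma. ∎

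**The residual.** In the bracket of (10), the coefficient of $x^0$ is $a_0$ and that of $x^T$ is $2a_{T-1}/\theta$. For $0<t<T$, the coefficient of $x^t$ is $a_t-\frac2\theta(a_t-a_{t-1})\ge0$. So $\bar x$ and $\bar z$ are convex combinations of iterates.

Since $(1+\theta/2)^t\ge\exp(\theta t/3)$ and $T\ge\Lambda/\theta$, we have $a_t=\eta\theta$ for $t\ge3T/8$. Hence
$$\Sigma\ge\eta\theta T/2\ge\eta\Lambda/2\ge1/5.$$
Clipping in (9) moves $s_i^t+e_i^t$ by exactly $\ell_i^{t+1}-\ell_i^t$. Therefore
$$\Big|\sum_{k<t}e_i^k\Big|\le|s_i^t|+\ell_i^t\le2\ell_i^t.\tag{16}$$
In a completed run,
$$\Sigma\,|(A\bar x-\bar z)_i|\le\frac{2a_0}\theta\cdot\frac2\theta+2\Lambda\le3\Lambda.$$
The residual is thus at most $60\Lambda^{3/2}/(\theta T)$, which is $\epsilon_i$ in the original units. This part does not use $x^\star$.

**The abort probability.** Let $\tau\le T$ be the number of executed rounds, and let $Y=\sum_{t<\tau}a_t\phi_t$. Lemma 4 and (15) give $W^0\le11m^2$. Whether a round is executed is determined by the earlier rounds, so Lemma 5 sums to
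$$\mathbb E[W^\tau+Y]\le11m^2+3mT\le N^2.\tag{17}$$
Since $|\phi_t|\le3J\Delta$ and $a_t\le1$, we obtain $\mathbb EW^\tau\le N^2+3JTN^3\le N^4$. On an abort, (13) gives $W^\tau\ge\exp(\Lambda)/4=N^8/4$. By Markov's inequality, the abort probability is at most $4N^{-4}\le\delta$.

**The objective.** We claim that every run satisfies
$$f(\bar x)+g(\bar z)-P(x^\star)\le\frac{2a_0\Delta}{\theta\Sigma}+\frac Y\Sigma+4J\Delta\,\mathbf 1_{\text{abort}}.$$
For a completed run this follows from Jensen's inequality, with the coefficients found above. For an aborted run the left side is at most $\Delta$, and $Y/\Sigma\ge-3J\Delta$. By (13) and (17), $\mathbb EY\le N^2=\Delta/N$. The expectation of the right side is therefore at most
$$\Delta\Big(\frac4{N\Lambda}+\frac5N+\frac{16J}{N^4}\Big)\le\delta\Delta.\qquad∎$$

## Appendix B: Proof of Theorem 2

We give two random instances, which force errors $J/(8T)$ and $J\sqrt d/(90KT)$. The larger of these is at least the bound in the theorem. Hiding one layer per round goes back to Nemirovski [19]. The second instance adapts the paired chains of Woodworth and Srebro [20].

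In both cases we fix the random seed of the method and study a *simulated run*, in which each query is answered over a relaxation of $\Omega_j$. If a simulated answer lies in $\Omega_j$, it is also the least-norm minimizer over $\Omega_j$. If all answers do, the simulated and true runs coincide.

Each construction has a size parameter $n$. We exclude $\mathrm{poly}(J,T)$ events, each of probability at most $\mathrm{poly}(J,T)/n$. A polynomially large $n$ makes their union have probability at most $1/4$. Averaging over the seed then yields one instance with the stated properties.

### B.1 The bound $J/(8T)$

Put $\beta=1/(12T)$. The rows form levels $1,\dots,T+1$. Each level has $n$ cells of $n$ rows. Independently in each cell, choose a uniformly random ordered list of $J$ distinct rows. The first is the *hub*, and the others are *private* to blocks $1,\dots,J-1$, respectively.

Let $h_t(x)$ be the average entry of $x\in\mathbb R^m$ over the hubs of level $t$. Let $p_{jt}(x)$ be its average over the private rows of block $j$ in that level.

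For $j<J$, the set $\Omega_j$ consists of all $x\ge0$ whose sum over each cell is at most $1$ and which satisfy
$$2\sum_{k<t}h_k(x)+h_t(x)+p_{jt}(x)\ge1-t\beta,\qquad t=1,\dots,T+1.\tag{18}$$
The set $\Omega_J$ consists of all $x\in[-1,0]^m$ whose sum over each cell is at least $-J$ and which satisfy $h_t(x)\ge-\beta$ for every $t$.

For $j<J$, let $x_j^\star$ be the indicator of the private rows of block $j$, and let $x_J^\star=-\sum_{j<J}x_j^\star$. This is a solution with at most two nonzero contributions per row.

In round $t$ of the simulation, blocks $j<J$ keep only the constraints (18) of levels at most $t$. Block $J$ keeps only the hub constraints of levels below $t$. All bounds on entries and cell sums are kept. By induction, the queries of round $t$ depend only on levels below $t$.

Consider an answer $x$ of a block $j<J$ in round $t$. It depends on level $t$ only through the unordered pairs consisting of a hub and the private row of block $j$ in the same cell. Given these pairs and the earlier levels, the hub in each pair is determined by an independent fair coin. By Chebyshev's inequality, $p_{jt}(x)\le h_t(x)+\beta$ except with probability $1/(n\beta^2)$. In that case (18) gives
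$$2\sum_{k\le t}h_k(x)\ge1-(t+1)\beta,$$
so all omitted constraints hold.

An answer $x$ of block $J$ is independent of each omitted level $k$. Hence $\mathbb E|h_k(x)|\le J/n$, and that constraint fails with probability at most $J/(n\beta)$.

The simulated output is independent of level $T+1$. If $\bar x_j$, for $j<J$, obeys the sign and cell constraints, then $h_{T+1}(\bar x_j)+p_{j,T+1}(\bar x_j)\le\beta$ except with probability $2/(n\beta)$.

Suppose that no excluded event occurs and that all $\bar x_j\in\Omega_j$. The last constraint in (18) gives
$$\sum_{t\le T}h_t(\bar x_j)\ge\frac{1-(T+2)\beta}2\ge\frac38\qquad(j<J).$$
Summing over all blocks,
$$T\Big\|\sum_j\bar x_j\Big\|_\infty\ge\sum_{t\le T}h_t\Big(\sum_j\bar x_j\Big)\ge\frac38(J-1)-\frac1{12}\ge\frac J8.$$

### B.2 The bound $J\sqrt d/(90KT)$

Let $k=\lfloor d/2\rfloor\ge d/3$. Form $\lfloor J/(2k)\rfloor$ groups, each containing $k$ pairs of blocks. The number of pairs is $J'\ge J/4$. Unused blocks have $\Omega_j=\{0\}$. Put
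$$H=\lceil2KT/J'\rceil\le9KT/J,\qquad\beta=1/(4JH).$$

Each group has its own rows, arranged in levels $0,\dots,H$ of $n$ rows each. For each pair $a$ and level $t$, draw an independent uniform sign vector $\xi_{at}$ supported on that level of the pair's group. Write $[x]_{at}=\langle\xi_{at},x\rangle/n$. The two blocks of pair $a$ are the subsets of $[-1,1]^m$ defined by the following constraints.

- Both satisfy $|[x]_{a't}|\le\beta$ for all $a'\ne a$ and all $t$.
- The first satisfies $[x]_{a0}=1$.
- For $1\le t\le H$, *link* $t$ is the constraint $|[x]_{at}-[x]_{a,t-1}|\le\beta$. The first block satisfies the even links and the second the odd links.

We exclude the events $|[\xi_{a't}]_{at}|>\beta$ for $a'\ne a$, each of probability at most $1/(n\beta^2)$. Assigning $\sum_t\xi_{at}$ to the first block of each pair and its negative to the second then gives a solution. It has at most $2k\le d$ nonzero contributions per row.

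We simulate the queries one at a time. If pair $a$ has received $n_a$ queries, call $\xi_{a0},\dots,\xi_{a,\min(n_a,H)}$ *revealed*. A query to a block of pair $a$ keeps the cube, all constraints of that block involving only revealed vectors, and link $n_a+1$ if the block has it. If this relaxation is empty, we answer $0$. Given the history, the unrevealed vectors remain independent and uniform.

Distinct links of one block involve disjoint vectors. Every omitted constraint therefore involves only vectors independent of the answer. By Chebyshev's inequality it fails with probability at most $2/(n\beta^2)$. Similarly, we may assume that each output $\bar x_j\in[-1,1]^m$ has $|[\bar x_j]_{at}|\le\beta$ for all unrevealed $\xi_{at}$.

Suppose that all $\bar x_j\in\Omega_j$, and let $r=\sum_j\bar x_j$. At least half of the pairs have received fewer than $H$ queries. Let $a$ be such a pair, with outputs $x$ and $x'$. At every level, the constraints on the other blocks give
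$$|[x]_{at}+[x']_{at}|\le|[r]_{at}|+J\beta.$$
Start from $[x]_{a0}=1$ and follow the links, alternating between $-x'$ and $x$. Both values at level $H$ are at most $\beta$ in absolute value. Hence
$$\sum_{t<H}|[r]_{at}|\ge1-H(J+1)\beta-\beta\ge\frac12.$$

Some group contains at least $k/2$ such pairs. For that group and some level $t$, we therefore have $\sum_a|[r]_{at}|\ge k/(4H)$. On the other hand, with suitable signs, Cauchy–Schwarz gives
$$\sum_a|[r]_{at}|=\frac1n\Big\langle\sum_a\pm\xi_{at},r\Big\rangle\le\sqrt{k+k^2\beta}\,\|r\|_\infty\le\sqrt{2k}\,\|r\|_\infty.$$
It follows that
$$\|r\|_\infty\ge\frac{\sqrt k}{4\sqrt2H}\ge\frac{J\sqrt d}{90KT}.\qquad∎$$
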